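\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage{geometry}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ts}{\mathfrak{T}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\blds}{\boldsymbol{s}}
\newcommand{\bldc}{\boldsymbol{c}}
\newcommand{\bldq}{\boldsymbol{q}}
\newcommand{\bldx}{\boldsymbol{x}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\sh}{\mathscr{S}}
\newcommand{\zop}{Z_{\mathrm{op}}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\par\noindent{\bf Proof:}\;}
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Short Justification of the Most-Distant-Point-Based Direction Estimator for 3D Navigation through a Regular Tunnel}
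\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
A robot that flies or swims through an unknown tunnel may see no more than a small piece of the nearest wall. From this piece it has to tell which way the tunnel runs. Matveev and Savkin \cite{MS18} treat tunnels in which a suitable direction is that of the least normal curvature of the wall. They propose to find it by measuring the range along a narrow circular cone of rays, aimed at the nearest point of the wall, and selecting the locally longest rays. For the related control problem, see \cite{MMS20}; for another way to extract principal directions, based on closest-point projections, see \cite{LT26}.

The main result of \cite{MS18}, Proposition~4.1 there, justifies this method. Its hypotheses are a uniform gap between the principal curvatures, unique projections and no focal points in a layer along the wall, and Lipschitz continuity of the normal and the principal curvatures and directions. Its conclusion is that a sufficiently narrow cone has exactly two locally longest rays, and that they yield a continuous and arbitrarily accurate estimate of the direction. This holds uniformly over an operational zone that is separated from the wall and from the ends of the tunnel, which may be noncompact.

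The only earlier proof known to us is that of \cite{MS18}. It identifies the projection onto the wall by means of covering spaces and path lifting. It then represents the wall by graphs over discs of a common radius, via a differential inequality for normal sections, and estimates the gradients and Hessians of these graphs. Finally, it proves $C^2$-convergence of the root of a rescaled intersection equation.

This paper gives a shorter, self-contained proof under the same hypotheses, in which those constructions are not needed. We compute the point hit by a ray in no coordinates at all: a single minimization shows that it exists, and an empty tangent ball shows that nothing screens it. The derivative of the range is a positive multiple of a component of the normal at this point. The positive factor is irrelevant to the extrema, so the range is differentiated only once, and all that remains is to linearize the normal. The argument also bounds the error by a constant times the aperture of the cone.

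The individual tools are known. Lemma~\ref{lem.ball} is a variant of a classical fact about normal segments, cf.\ Federer \cite[Th.~4.8]{Fed59}. Continuation along the normal, by which we prove it, also occurs at the end of the proof of Lemma~5.1 in \cite{MS18} and in \cite[Lemma~3.1]{Kh26}. Solving an equation by minimizing its residual plus a distance penalty is a standard device of variational analysis \cite{Ek74,Io15}. The derivatives of the hit point and of its normal are the ray differentials of computer graphics \cite{Ig99}. The concluding count of zeros on four intervals follows the pattern of \cite{MS18}. Our contribution is to combine these tools so as to bypass the estimates described above. No result of the cited works is used in the proofs.

Sections~\ref{sec.tun} and \ref{sec.ass} recall the setting and the hypotheses of \cite{MS18}. Section~\ref{sec.de} describes the estimator and states the result. Section~\ref{sec.facts} establishes three lemmas, from which the result is derived in Section~\ref{sec.proof}.

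We use the following notation:
\begin{itemize}
\item $\spr{\cdot}{\cdot}$ and $\|\cdot\|$, inner product and Euclidean (or operator) norm;
\item $\bpi(\bldr)$, set of the points of the wall $S$ nearest to $\bldr$ (its \emph{projections}), or the point itself if it is unique;
\item $\ts_{\blds}$, tangent plane of $S$ at $\blds$, viewed as a linear subspace of $\br^3$;
\item $N(\blds)$, unit normal pointing into the tunnel;
\item $D_V$, derivative in the direction $V$;
\item $\sh_{\blds}V=-D_VN$, shape operator on $\ts_{\blds}$;
\item $\varkappa_-(\blds)\le\varkappa_+(\blds)$ and $E_\pm(\blds)$, its eigenvalues and continuous fields of orthonormal eigenvectors;
\item $p_-(\blds)$, line spanned by $E_-(\blds)$;
\item $\mathbf{Pr}_{\ts}$, orthogonal projection onto a plane $\ts$.
\end{itemize}

\section{Regular tunnels}
\label{sec.tun}
\begin{define}
A \emph{tunnel} is an embedded $C^3$ surface $S$, closed as a subset of $\br^3$, together with a proper $C^3$ submersion of $S$ onto a line, a circle, or a segment whose fibres (\emph{meridians}) are simple closed curves. In the case of a segment, the two extreme meridians form the boundary $\partial S$; otherwise $\partial S=\emptyset$. The tunnel is \emph{regular} if there is $\Delta_\tau>0$ such that at each $\blds\in S$ the normal curvature along the meridian is at least $\varkappa_-(\blds)+\Delta_\tau$.
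\end{define}
No normal curvature exceeds $\varkappa_+$, so a regular tunnel satisfies
\begin{equation}
\label{gap}
\varkappa_+(\blds)-\varkappa_-(\blds)\ge\Delta_\tau\qquad\forall\blds\in S.
\end{equation}
The meridians play no further role.

\section{Standing assumptions}
\label{sec.ass}
Fix $0<d_-<d_+$ and $\delta_s>0$. The \emph{operational zone} and its \emph{active} part are
\begin{gather*}
\zop:=\{\blds+dN(\blds):\ \blds\in S\setminus\partial S,\ d_-<d<d_+\},\\
\zop^a:=\{\bldr\in\zop:\ \dist(\bpi(\bldr),\partial S)\ge\delta_s\}.
\end{gather*}
Here $\dist$ is the Euclidean distance, and $\zop^a=\zop$ if $\partial S=\emptyset$.
\begin{assumption}
\label{ass.proj}
For $\blds\in S\setminus\partial S$ and $t\in[0,d_+]$, the point $\blds+tN(\blds)$ has only one projection onto $S$. Moreover, $1-d_+\varkappa_+(\blds)>0$ for all $\blds\in S$.
\end{assumption}
\begin{assumption}
\label{ass.lip}
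The maps $N,\varkappa_\pm,E_\pm$ are Lipschitz on $S$ with respect to the Euclidean distance, with a constant $L$.
\end{assumption}
These follow from Assumptions~3.2 and 3.3 of \cite{MS18}. The latter also include a uniform positive lower bound on $1-d_+\varkappa_+$ and conditions on the submersion, which we do not need.

Since $\|D_VN\|\le L\|V\|$, we have $|\varkappa_\pm|\le L$. We extend the shape operator to $\br^3$ by
\begin{equation}
\label{shape}
\sh_{\blds}V=\varkappa_-\spr{V}{E_-}E_-+\varkappa_+\spr{V}{E_+}E_+ .
\end{equation}
Being built from bounded Lipschitz factors, $\sh_{\blds}$ is bounded and Lipschitz in $\blds$.

From now on, $O(x)$ denotes a number, vector, or operator whose norm is at most $Mx$, where $M$ depends only on $d_\pm,\delta_s,\Delta_\tau,L$. In particular, all such bounds are uniform in the position of the robot.

\section{The estimator and the main result}
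\label{sec.de}
Let the robot be at $\bldr\in\zop^a$. By Lemma~\ref{lem.ball} below,
\begin{equation}
\label{frame}
\bldr=\bldc+dn,\qquad\text{where}\quad \bldc:=\bpi(\bldr),\quad n:=N(\bldc),\quad d\in(d_-,d_+).
\end{equation}
As in \cite[Sec.~6]{MS18}, tangential directions are labelled by the angle $\varphi$ in
\[
e(\varphi):=E_-(\bldc)\cos\varphi+E_+(\bldc)\sin\varphi .
\]
For $\alpha$ not exceeding a given $\alpha_s>0$, the sensor reports the distance $d(\alpha,\varphi)$ from $\bldr$ to the first point of $S$ on the ray with direction $e(\varphi)\sin\alpha-n\cos\alpha$.

\begin{define}
A \emph{direction estimator with exactness} $\beta$ converts the sensor readings at $\bldr\in\zop^a$ into a line $p(\bldr)\subset\ts_{\bpi(\bldr)}$ that depends continuously on $\bldr$ and makes an angle of at most $\beta$ with $p_-[\bpi(\bldr)]$.
\end{define}

The {\bf most-distant-point-based estimator} (MDPBE) with parameter $\alpha_e$ takes the points of local maximum of the $2\pi$-periodic function $d(\alpha_e,\cdot)$ and reduces them modulo $\pi$ to $(-\pi/2,\pi/2]$. Its output is the line spanned by $e(\varphi_\to)$, where $\varphi_\to$ is the average of the reduced angles. It is \emph{well-posed} if there are finitely many such points per period.

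\begin{proposition}
\label{prop.main}
Let a regular tunnel satisfy Assumptions~\ref{ass.proj} and \ref{ass.lip}. There are $C>0$ and $\alpha_0\in(0,\alpha_s]$, determined by $d_\pm,\delta_s,\Delta_\tau,L,\alpha_s$, such that for each $\alpha_e\in(0,\alpha_0)$:
\begin{enumerate}
\item[{\bf i)}] MDPBE is well-posed throughout $\zop^a$, with exactly two local maxima;
\item[{\bf ii)}] MDPBE is a direction estimator with exactness $C\alpha_e$.
\end{enumerate}
In particular, any exactness $\beta>0$ is achieved whenever $0<\alpha_e<\overline{\alpha}:=\min\{\alpha_0,\beta/C\}$.
\end{proposition}
The last sentence, together with i), is Proposition~4.1 of \cite{MS18}.

The robot does not need to know $E_-(\bldc)$. The proof shows that the output is the line spanned by the difference of the two maximizing vectors $e(\varphi)$, which can be computed in any frame. The averaging rule gives this same line for any other origin of $\varphi$, provided that the cut at $\pm\pi/2$ does not fall between the two nearly equal directions being averaged.

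\section{Geometric facts about the wall and the rays}
\label{sec.facts}
Assumptions~\ref{ass.proj} and \ref{ass.lip} are in force. For $\blds\in S\setminus\partial S$, let $K(\blds)$ be the open ball of radius $d_+$ centered at $\blds+d_+N(\blds)$.

\begin{lemma}
\label{lem.ball}
If $\blds\in S\setminus\partial S$ and $t\in[0,d_+]$, then $\bpi[\blds+tN(\blds)]=\blds$. In particular, $K(\blds)\cap S=\emptyset$. The quantities $\bldc,n,d$ in \eqref{frame} are continuous functions of $\bldr\in\zop$.
\end{lemma}
\pf
The map $\bpi$ is continuous on the set of points with a unique projection. Indeed, if $\bldx_j\to\bldx$ in this set, the sequence $\bpi(\bldx_j)$ is bounded and each of its limit points is a projection of $\bldx$.

Put $h(\blds,t):=\blds+tN(\blds)$, fix $\blds$, and let $\blds_t:=\bpi[h(\blds,t)]$. The set $A:=\{t\in[0,d_+]:\blds_t=\blds\}$ is closed and contains $0$. Let $t_0\in A$. For $t$ near $t_0$, the point $\blds_t$ is near $\blds$ and hence off $\partial S$. So $h(\blds,t)-\blds_t$ is normal to $S$ at $\blds_t$, that is,
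\[
h(\blds,t)=h(\blds_t,\theta_t),\qquad \theta_t:=\spr{h(\blds,t)-\blds_t}{N(\blds_t)}\to t_0\quad\text{as } t\to t_0 .
\]
The differential of $h$ at $(\blds,t_0)$ is $(V,\theta)\mapsto V-t_0\sh_{\blds}V+\theta N(\blds)$. It is invertible because $1-t_0\varkappa_\pm(\blds)>0$ by Assumption~\ref{ass.proj}. Thus $h$ is injective near $(\blds,t_0)$, and $\blds_t=\blds$ for $t$ near $t_0$. Therefore $A$ is also open in $[0,d_+]$, and $A=[0,d_+]$.

The case $t=d_+$ gives $K(\blds)\cap S=\emptyset$. The last claim follows from the continuity of $\bpi$ and $N$.
\epf

Now let $\bldr\in\zop^a$, use the notation \eqref{frame}, and put $\ts:=\ts_{\bldc}$. We label a ray from $\bldr$ by the point $\bldc+w$, $w\in\ts$, at which it crosses the affine tangent plane. Its direction vector is
\[
u:=\bldc+w-\bldr=w-dn .
\]

\begin{lemma}
\label{lem.hit}
There is $\eta>0$, depending only on $d_\pm,\delta_s,L$, such that for $\|w\|<\eta$ this ray meets $S$, and its first point $\bldq=\bldr+\lambda u$ on $S$ satisfies
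\begin{equation}
\label{hit}
\bldq\notin\partial S,\qquad\|\bldq-\bldc\|\le2\|w\|,\qquad\lambda=1+O(\|w\|)>0,\qquad\spr{u}{N(\bldq)}\le-d_-/2 .
\end{equation}
Both $\lambda$ and $\bldq$ are $C^1$ in $w$ and jointly continuous in $(\bldr,w)$.
\end{lemma}
\pf
We take $\eta<\delta_s/2$ and decrease it finitely many times below.

\emph{Existence.} Let $\ell$ be the line $\bldr+\br u$. Since $S$ is closed, the function
\[
\Phi(\blds):=2\dist(\blds,\ell)+\|\blds-\bldc\|
\]
attains its minimum over $S$ at some point $\bldq$. As $\bldc+w\in\ell$, we have
\[
\|\bldq-\bldc\|\le\Phi(\bldq)\le\Phi(\bldc)\le2\|w\|.
\]
Hence $\bldq\notin\partial S$ and $N(\bldq)=n+O(\|w\|)$. It follows that $\spr{u}{N(\bldq)}=-d+O(\|w\|)\le-d_-/2$ for small $\eta$.

Suppose that $\bldq\notin\ell$. The gradient $m$ of $\dist(\cdot,\ell)$ at $\bldq$ is a unit vector orthogonal to $u$. So $\spr{m}{n}=\spr{m}{w}/d$, and $\spr{m}{N(\bldq)}=O(\|w\|)$. For small $\eta$, the component of $m$ in $\ts_{\bldq}$ is therefore longer than $1/2$. Move $\bldq$ along $S$ at unit speed, starting in the direction opposite to this component. The first term of $\Phi$ initially decreases at a rate greater than $1$, and the second increases at a rate of at most $1$. This contradicts minimality.

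Thus $\bldq=\bldr+\lambda u$ for some $\lambda\in\br$. From $\spr{\bldq-\bldc}{n}=(1-\lambda)d$ we get $|1-\lambda|\le2\|w\|/d_-$. So \eqref{hit} holds for small $\eta$.

\emph{Visibility.} The center of $K(\bldq)$ is $\bldc+d_+n+O(\|w\|)$, and
\[
\|\bldc+d_+n-\bldr\|=d_+-d<d_+-d_- .
\]
Hence $\bldr\in K(\bldq)$ for small $\eta$. Since $\bldq$ is on the boundary of this ball, the half-open segment $[\bldr,\bldq)$ lies in the ball, and it misses $S$ by Lemma~\ref{lem.ball}. So $\bldq$ is the first point of $S$ on the ray.

\emph{Smoothness.} By \eqref{hit}, the ray is transversal to $S$ at $\bldq$. The implicit function theorem continues $\lambda$ and $\bldq\in S\setminus\partial S$ to $C^1$ functions of $(\bldr,u)$ on an open neighborhood in $\br^3\times\br^3$. The open conditions $\lambda>0$ and $\bldr\in K(\bldq)$ persist nearby, so the continued point is still the first one. Finally, $u=w-dn$ is affine in $w$ and continuous in $(\bldr,w)$ by Lemma~\ref{lem.ball}.
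\epf

For fixed $\bldr$, we study the tangential component of the normal at the hit point,
\[
\nu(w):=\mathbf{Pr}_{\ts}N[\bldq(w)],\qquad w\in\ts,\quad\|w\|<\eta .
\]

\begin{lemma}
\label{lem.lin}
We have $\nabla\lambda(w)=\mu(w)\nu(w)$ with a scalar $\mu(w)>0$. Moreover,
\begin{equation}
\label{lin}
\nu(w)=-\sh_{\bldc}w+R(w),\qquad\text{where}\quad R'(w)=O(\|w\|),\quad R(w)=O(\|w\|^2).
\end{equation}
\end{lemma}
\pf
Let $V\in\ts$ be a unit vector. The derivative $D_V\bldq=\lambda V+(D_V\lambda)u$ is orthogonal to $N(\bldq)$. Hence
\[
D_V\lambda=\mu\spr{V}{\nu},\qquad\mu:=-\frac{\lambda}{\spr{u}{N(\bldq)}} .
\]
By \eqref{hit}, $\mu>0$ and $\mu=O(1)$. Also, $\nu=\mathbf{Pr}_{\ts}[N(\bldq)-n]=O(\|w\|)$ and $u=O(1)$. Consequently, $D_V\bldq=V+O(\|w\|)$. The operator \eqref{shape} is bounded and Lipschitz, so $\sh_{\bldq}=\sh_{\bldc}+O(\|w\|)$ and
\[
D_V\nu=-\mathbf{Pr}_{\ts}\,\sh_{\bldq}D_V\bldq=-\sh_{\bldc}V+O(\|w\|).
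\]
This is the bound on $R'$. Since $R(0)=0$, integration along $[0,w]$ gives the bound on $R$.
\epf

\section{Proof of Proposition~\ref{prop.main}}
\label{sec.proof}
Take $\alpha_0\le\min\{\alpha_s,\pi/4\}$ with $d_+\tan\alpha_0\le\eta$, and let $\alpha_e\in(0,\alpha_0)$. The rays of the cone correspond to $w=\rho e(\varphi)$, where $\rho:=d\tan\alpha_e<\eta$ and $\rho=O(\alpha_e)$. For all of them $\|u\|=d/\cos\alpha_e$, so
\[
d(\alpha_e,\varphi)=\frac{d}{\cos\alpha_e}\,\lambda[\rho e(\varphi)].
\]
Write $e=e(\varphi)$, $e'=e'(\varphi)$, and $\Delta:=\varkappa_+(\bldc)-\varkappa_-(\bldc)$. By Lemma~\ref{lem.lin}, the derivative of $d(\alpha_e,\varphi)$ in $\varphi$ has the same sign as
\[
f(\varphi):=\frac{2}{\rho\Delta}\spr{\nu(\rho e)}{e'} .
\]
By \eqref{shape}, $2\spr{\sh_{\bldc}e}{e'}=\Delta\sin2\varphi$. So \eqref{lin} and $e''=-e$ yield $f(\varphi)=-\sin2\varphi+\xi(\varphi)$, where
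\[
\xi=\frac{2}{\rho\Delta}\spr{R(\rho e)}{e'},\qquad
\xi'=\frac{2}{\rho\Delta}\Big[\rho\spr{R'(\rho e)e'}{e'}-\spr{R(\rho e)}{e}\Big].
\]
By \eqref{gap} and \eqref{lin}, both are $O(\rho)$. Thus there is $C>0$, independent of $\bldr$, $\varphi$ and $\alpha_e$, such that after decreasing $\alpha_0$ to at most $1/(2C)$,
\begin{equation}
\label{small}
|\xi|,\ |\xi'|\le C\alpha_e<1/2 .
\end{equation}

\emph{Number of maxima.} Put $I_k:=[k\pi/2-\pi/12,\,k\pi/2+\pi/12]$ for $k=0,1,2,3$. Outside these intervals (modulo $2\pi$), $|\sin2\varphi|>1/2$ and so $f\ne0$. On $I_k$, the function $-\sin2\varphi$ runs between the values $\pm1/2$ with a derivative of absolute value at least $\sqrt3$. It decreases for even $k$ and increases for odd $k$. By \eqref{small}, $f$ is strictly monotone on $I_k$ in the same direction and changes sign there. So $f$ has exactly one zero $\varphi_k$ in $I_k$. The range has strict local maxima at $\varphi_0,\varphi_2$, strict local minima at $\varphi_1,\varphi_3$, and no other critical points. This proves i).

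\emph{Exactness.} Since $|x|\le|\sin2x|$ for $|x|\le\pi/12$,
\[
|\varphi_k-k\pi/2|\le|\sin2\varphi_k|=|\xi(\varphi_k)|\le C\alpha_e .
\]
The reduced angles are $\varphi_0$ and $\varphi_2-\pi$. Hence $\varphi_\to=(\varphi_0+\varphi_2-\pi)/2$ and $|\varphi_\to|\le C\alpha_e$, while $e(0)$ spans $p_-(\bldc)$. Note also that $e(\varphi_0)-e(\varphi_2)=e(\varphi_0)+e(\varphi_2-\pi)$ is a positive multiple of $e(\varphi_\to)$, as claimed in Section~\ref{sec.de}.

\emph{Continuity.} By Lemmas~\ref{lem.ball} and \ref{lem.hit} and Assumption~\ref{ass.lip}, $f$ is jointly continuous in $(\bldr,\varphi)$. If $\bldr_j\to\bldr$ in $\zop^a$, every limit point of $\varphi_k(\bldr_j)$ is a zero of $f(\bldr,\cdot)$ in the compact interval $I_k$, and so equals $\varphi_k(\bldr)$. Thus $\varphi_\to$ is continuous in $\bldr$. So are $E_\pm[\bpi(\bldr)]$, and therefore so is the line spanned by $e(\varphi_\to)$. This proves ii).
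\epf

\end{document}
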